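\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbf{R}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\DM}{\mathcal{DM}}
\newcommand{\nil}{\mathtt{NULL}}
\newcommand{\att}{\mathit{att}}
\newcommand{\tr}{\mathit{tr}}
\newcommand{\id}{\mathit{id}}
\newcommand{\code}{\mathit{code}}
\newcommand{\type}{\texttt{rdf:type}}
\newcommand{\fk}{\subseteq_{\mathrm{FK}}}
\newcommand{\AND}{\;\mathrm{AND}\;}
\newcommand{\OPT}{\;\mathrm{OPT}\;}
\newcommand{\UNION}{\;\mathrm{UNION}\;}
\newcommand{\FILTER}{\;\mathrm{FILTER}\;}
\newcommand{\SELECT}{\mathrm{SELECT}\;}
\newcommand{\bound}{\mathrm{bound}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}

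\title{On Query Preservation for the Direct Mapping\\
to RDF and OWL: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequeda, Arenas and Miranker proved that their direct mapping from
relational databases to RDF and OWL is query preserving: on databases that
satisfy their keys and foreign keys, and that may contain nulls, every
relational algebra query has a SPARQL equivalent under set semantics. We give
a short, self-contained proof under the conventions on which theirs also
relies: the schema is nonempty, generated names do not collide, and data
values are literals. The idea is to read each database cell twice, the second
time into a variable that is always bound. SPARQL compatibility then
coincides with agreement of tuples, and the exponential case analysis for the
difference operator disappears. For a fixed schema the translation has linear
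size, and it uses neither MINUS, nor AS, nor nested SELECT.
\end{abstract}

\noindent\textbf{Keywords:} direct mapping, query preservation, null values,
relational algebra, SPARQL

\section{Introduction}

The subject of this paper is the direct mapping $\DM$ of Sequeda, Arenas and
Miranker~\cite{SAM12}, which converts a relational database automatically
into an RDF graph with OWL vocabulary. Their main technical theorem
\cite[Theorem~2]{SAM12} says that $\DM$ is query preserving: whatever
relational algebra can ask of a database that satisfies its constraints,
SPARQL can ask of the graph. The proof occupies most of their appendix.

The difficulty comes from null values. In a SPARQL answer a null becomes an
unbound variable, and SPARQL compares answers by compatibility, under which
an unbound variable matches everything. Relational difference compares
tuples by equality. To reconcile the two, the proof in~\cite{SAM12} splits a
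difference over $\ell$ attributes according to the $2^\ell$ possible sets of
null positions, with a separate construction for the all-null tuple. Later
work shows how to simulate the set difference of arbitrary SPARQL
patterns~\cite{AG16,KKC16,KK16}. Such a simulation can replace this step, but
it needs a construction and a proof of its own.

We change the induction hypothesis so that the mismatch never arises. Besides
its usual variable, each attribute gets a \emph{shadow} variable, which holds
the same value, or a fixed IRI if the value is null. Shadows are easy to fill
at the leaves of a query, where the cell can simply be read again. They are
always bound, so two answers are compatible exactly when their tuples agree.
Difference becomes ordinary negation by failure, projection needs no
operator, and renaming is a change of variable names. Nothing has to be
decoded at the end, since a single SELECT drops the shadows.

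This proves the theorem for the same mapping, the same algebra and the same
notion of equivalence as in~\cite{SAM12}. Like the original proof, ours takes
the schema to be nonempty, generated names to be distinct and data values to
be literals; without either of the first two conventions the statement is
false. No earlier result is used. The whole argument is in
Sections~\ref{sec-code} and~\ref{sec-trans}, and the sections before them
recall the setting.

\section{Preliminaries}

We follow the definitions of~\cite{SAM12}. Both query languages have set
semantics.

\subsection{Relational databases}

Let $\D$ be a countably infinite set of values, with $\nil\notin\D$. A
\emph{tuple} over a finite set $U$ of attributes is a function
$t:U\to\D\cup\{\nil\}$, whose value at $A$ is written $t.A$. Tuples $t_1,t_2$
\emph{agree} if $t_1.A=t_2.A$ for each common attribute $A$, where $\nil$ is
equal to itself. In that case $t_1\cup t_2$ is a tuple. A \emph{schema} $\R$
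consists of finitely many relation names $R$, each with a finite nonempty set
$\att(R)$ of attributes. An \emph{instance} $I$ gives each $R$ a finite set
$R^I$ of tuples over $\att(R)$.

\paragraph{Relational algebra:}
A query $Q$ returns a set $\sem{Q}_I$ of tuples over a set $\att(Q)$ of
attributes, as follows.
\begin{center}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llp{0.5\textwidth}}
$Q$ & $\att(Q)$ & $\sem{Q}_I$\\ \hline
$R$ & $\att(R)$ & $R^I$\\
$\nil_A$ & $\{A\}$ & the single tuple $\{A\mapsto\nil\}$\\
$\sigma_\theta(Q_1)$ & $\att(Q_1)$ &
  the tuples of $\sem{Q_1}_I$ that satisfy $\theta$\\
$\pi_U(Q_1)$ & $U$ & the restrictions $t|_U$ for $t\in\sem{Q_1}_I$\\
$\delta_{A\to B}(Q_1)$ & $(\att(Q_1)\setminus\{A\})\cup\{B\}$ &
  the tuples of $\sem{Q_1}_I$ with $A$ renamed to $B$\\
$Q_1\bowtie Q_2$ & $\att(Q_1)\cup\att(Q_2)$ &
  all $t_1\cup t_2$ such that $t_1\in\sem{Q_1}_I$ and $t_2\in\sem{Q_2}_I$
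  agree and have no null in a common attribute\\
$Q_1\cup Q_2$ & $\att(Q_1)$ & $\sem{Q_1}_I\cup\sem{Q_2}_I$\\
$Q_1\setminus Q_2$ & $\att(Q_1)$ & $\sem{Q_1}_I\setminus\sem{Q_2}_I$
\end{tabular}
\end{center}
Projection requires $U\subseteq\att(Q_1)$, renaming requires $A\in\att(Q_1)$
and $B\notin\att(Q_1)$, and union and difference require
$\att(Q_1)=\att(Q_2)$. The condition $\theta$ is $A=a$, $A\neq a$,
$\mathtt{IsNull}(A)$ or $\mathtt{IsNotNull}(A)$, with $A\in\att(Q_1)$ and
$a\in\D$. The first two are false when $t.A=\nil$.

\paragraph{Integrity constraints:}
Let $\bar A$ and $\bar C$ be nonempty lists of distinct attributes. A key
$R[\bar A]$ holds in $I$ if the tuples of $R^I$ have no nulls in $\bar A$ and
no two of them coincide on $\bar A$. A foreign key $R[\bar A]\fk S[\bar C]$
holds if the key $S[\bar C]$ holds and, for each $t\in R^I$ without nulls in
$\bar A$, some $s\in S^I$ has $s.\bar C=t.\bar A$. Throughout, $\Sigma$ is a
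set of keys and foreign keys with at most one key per relation, called its
primary key. We write $I\models\Sigma$ when they all hold.

\subsection{RDF and OWL}

RDF terms are of three disjoint kinds: IRIs, blank nodes and literals. An RDF
graph is a finite set of subject--predicate--object triples of terms. Queries
are matched against these triples without inference, so names such as
$\type$ and \texttt{owl:Class} behave as ordinary IRIs.

\subsection{SPARQL}

A \emph{mapping} is a partial function from variables to RDF terms. Mappings
$\mu_1,\mu_2$ are \emph{compatible}, written $\mu_1\sim\mu_2$, if they
coincide wherever both are defined. By a \emph{pattern} we mean an expression
built from triple patterns with AND, OPT, UNION and FILTER. On a graph $G$, a
pattern $P$ returns a set $\sem{P}_G$ of mappings, its \emph{answers}. The
query $(\SELECT W\;P)$ returns their restrictions to the set $W$ of
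variables. This is a fragment of the language of~\cite{SAM12}, and
Appendix~\ref{app-sem} lists its semantics.

\section{Direct Mappings and Query Preservation}

A direct mapping $\mathcal M$ assigns an RDF graph $\mathcal M(\R,\Sigma,I)$
to each schema, set of constraints and instance. To compare answers in the
two languages, associate a variable $?A$ with each attribute $A$, and turn a
tuple $t$ into the mapping
\[
\tr(t)=\{\,?A\mapsto t.A \mid t.A\neq\nil\,\}.
\]

\begin{definition}[Query preservation \cite{SAM12}]
We call $\mathcal M$ \emph{query preserving} when, given $\R$, $\Sigma$ and
a relational algebra query $Q$ over $\R$, one can choose a SPARQL query
$Q^\star$ so that $\tr(\sem{Q}_I)=\sem{Q^\star}_{\mathcal M(\R,\Sigma,I)}$
whenever $I\models\Sigma$.
\end{definition}

\section{The Direct Mapping $\DM$}

In~\cite[Section~4]{SAM12}, $\DM$ is given by Datalog rules. Here we describe
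the graph that the rules produce. Our running example has two tables,
\texttt{AUTHOR(AID,NAME,CITY)} and \texttt{EDITOR(EID,NAME,CITY)}, with
primary keys \texttt{AID} and \texttt{EID}. Their only rows are
$(1,\text{Ada},\nil)$ and $(7,\text{Ada},\text{Lima})$, respectively.

\subsection{The generated graph}

\paragraph{Binary relations:}
A relation $R$ is \emph{binary} if it has exactly two attributes $A,B$, these
form its primary key, no foreign key references $R$, and the foreign keys
leaving $R$ are exactly
\begin{equation}\label{eq-bin}
R[A]\fk S[C]\qquad\text{and}\qquad R[B]\fk T[E]
\end{equation}
for some $S,T\neq R$ and attributes $C,E$. Being referenced, $S$ and $T$ are
not binary.

\paragraph{Names:}
From $\R$ and $\Sigma$ alone, $\DM$ generates an IRI $\nu(R)$ for each
relation $R$. For non-binary $R$ it also generates an IRI $\nu(A,R)$ for each
attribute $A$, and an IRI for each foreign key leaving $R$. Each row
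$t\in R^I$ of a non-binary relation receives an identifier $\id_R(t)$, which
is an IRI or a blank node.

\paragraph{Triples:}
The graph $\DM(\R,\Sigma,I)$ contains:
\begin{enumerate}
\item[(T1)] $(\nu(R),\type,\texttt{owl:Class})$ for each non-binary $R$;
\item[(T2)] $(\id_R(t),\type,\nu(R))$ for each non-binary $R$ and $t\in R^I$;
\item[(T3)] $(\id_R(t),\nu(A,R),t.A)$ for each non-binary $R$, $t\in R^I$ and
$A\in\att(R)$ with $t.A\neq\nil$;
\item[(T4)] $(\id_S(s),\nu(R),\id_T(u))$ for each binary $R$ as
in~\eqref{eq-bin}, $s\in S^I$ and $u\in T^I$ such that
$\{A\mapsto s.C,\ B\mapsto u.E\}\in R^I$.
\end{enumerate}
Every other triple either has the IRI of a foreign key as its predicate, or
declares the OWL type, domain or range of a property. (The properties are the
IRIs of attributes, foreign keys and binary relations.) These other triples
match none of the triple patterns used below.

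\subsection{Conventions}

The proof in~\cite{SAM12} relies on three conventions, which we make
explicit.
\begin{enumerate}
\item[(C1)] The schema has at least one relation.
\item[(C2)] Names generated for different objects differ from each other and
from the RDF, RDFS and OWL vocabulary.
\item[(C3)] The values in $\D$ are literals, and may be used as constants in
filters.
\end{enumerate}
There, (C1) is used when the graph is asserted to be nonempty, (C2) when a
row is recovered from its identifier, and (C3) in the literal triples and the
translation of selection. Convention (C3) just fixes how values appear in RDF
and SPARQL. The other two cannot be omitted, as two small examples in
Appendix~\ref{app-conv} show.

\section{Query Preservation of $\DM$}

We can now state the theorem of Sequeda, Arenas and Miranker, together with
the form of the query that our proof produces.

\begin{theorem}\label{thm-qp}
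Assume \textup{(C1)--(C3)}. For all $\R$, $\Sigma$ and every relational
algebra query $Q$ over $\R$, there is a pattern $P$, built from triple
patterns with \textup{AND}, \textup{OPT}, \textup{UNION} and \textup{FILTER},
such that $Q^\star=(\SELECT\{?A\mid A\in\att(Q)\}\;P)$ satisfies
\[
\tr(\sem{Q}_I)=\sem{Q^\star}_{\DM(\R,\Sigma,I)}
\qquad\text{for every } I\models\Sigma.
\]
\end{theorem}

As observed in~\cite{SAM12}, the equivalence of SPARQL and relational algebra
in~\cite{AG08} does not give this theorem, because that algebra has no nulls.
The running example shows the obstacle. The query
\begin{equation}\label{eq-ex}
\pi_{\{\mathtt{NAME},\mathtt{CITY}\}}(\mathtt{AUTHOR})\setminus
\pi_{\{\mathtt{NAME},\mathtt{CITY}\}}(\mathtt{EDITOR})
\end{equation}
returns $(\text{Ada},\nil)$. Yet $\tr$ sends this tuple and
$(\text{Ada},\text{Lima})$ to compatible mappings, so a negation based on
compatibility would discard it. We therefore run the induction with a
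different encoding of tuples.

\subsection{Encoding tuples}\label{sec-code}

Write $\bot$ for the IRI \texttt{owl:Class}. By (C3), $\bot\notin\D$. To each
of the finitely many attributes $A$ in the schema and the query, give a new
variable $?A'$, its \emph{shadow}. Let $W(U)=\{?A,?A'\mid A\in U\}$, and for
a tuple $t$ over $U$ put
\[
\code(t)=\tr(t)\ \cup\ \{\,?A'\mapsto t.A\mid t.A\neq\nil\,\}
\ \cup\ \{\,?A'\mapsto\bot\mid t.A=\nil\,\}.
\]

\begin{lemma}\label{lem-code}
We have $\code(t_1)\sim\code(t_2)$ if and only if $t_1$ and $t_2$ agree, and
in that case $\code(t_1)\cup\code(t_2)=\code(t_1\cup t_2)$.
\end{lemma}

\begin{proof}
If $t_1.A\neq t_2.A$, then both codes bind $?A'$, and they bind it
differently because $\bot\notin\D$. The rest holds because the part of
$\code(t)$ on $\{?A,?A'\}$ depends only on $t.A$.
\end{proof}

A mapping \emph{carries} a tuple $t$ over $U$ if its restriction to $W(U)$ is
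$\code(t)$. With $\R$ and $\Sigma$ fixed, a pattern $P$ \emph{represents} a
query $Q$ if the following holds for all $I\models\Sigma$: each answer of $P$
on $\DM(\R,\Sigma,I)$ carries a tuple of $\sem{Q}_I$, and each tuple of
$\sem{Q}_I$ is carried by some answer.

Restricting $\code(t)$ to the unprimed variables gives $\tr(t)$. Hence any
pattern that represents $Q$ satisfies Theorem~\ref{thm-qp}, and it remains to
construct one.

\subsection{Translating queries}\label{sec-trans}

We use induction on $Q$. The variables $?X,?Y,?Z$ are fresh; in particular,
they belong to no attribute.

The schema has a non-binary relation $R_0$, since it is nonempty and a binary
relation references a non-binary one. By (T1), whatever the instance, the
triple pattern
\[
N(?Z)=(\nu(R_0),\type,?Z)
\]
has exactly one answer, $\{?Z\mapsto\bot\}$.

Let $C$ be an attribute of a non-binary relation $S$. To \emph{read $S.C$ at
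$?X$ into $A$} is to replace a pattern $P$, in which $?A$ and $?A'$ do not
occur, by
\begin{equation}\label{eq-read}
\Big(\big(P\OPT(?X,\nu(C,S),?A)\big)\OPT(?X,\nu(C,S),?A')\Big)\OPT N(?A').
\end{equation}
Consider an answer $\mu$ of $P$ with $\mu(?X)=\id_S(s)$. If $s.C\neq\nil$,
then by (T3) the first two OPTs bind $?A$ and $?A'$ to $s.C$, and the third
finds no compatible answer. If $s.C=\nil$, the first two find none, and the
third binds $?A'$ to $\bot$. Either way, $\mu$ is replaced by the single
answer $\mu\cup\code(\{A\mapsto s.C\})$. This gives the three base cases.

\paragraph{Non-binary relations:}
For $Q=R$ with $R$ non-binary, start from $(?X,\type,\nu(R))$. By (T2), its
answers bind $?X$ to the identifiers of the rows of $R^I$. For each
$A\in\att(R)$ in turn, read $R.A$ at $?X$ into $A$. The answer for each row
now carries that row.

\paragraph{Binary relations:}
For $Q=R$ with $R$ as in~\eqref{eq-bin}, start from $(?X,\nu(R),?Y)$. Read
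$S.C$ at $?X$ into $A$, and $T.E$ at $?Y$ into $B$. By (T4), the answers
carry exactly those tuples of $R^I$ that have the form
$\{A\mapsto s.C,\ B\mapsto u.E\}$ with $s\in S^I$ and $u\in T^I$. Every tuple
of $R^I$ has this form: the primary key excludes nulls, so the foreign keys
supply $s$ and $u$.

\paragraph{The null tuple:}
The pattern $N(?A')$ represents $\nil_A$, since its only answer is
$\code(\{A\mapsto\nil\})$.

\bigskip

For the inductive step, let $P_1$ and $P_2$ represent $Q_1$ and $Q_2$.
Permuting the variables of a pattern permutes those of its answers in the
same way. We may therefore rename the variables of each $P_i$ that lie
outside $W(\att(Q_i))$ to fresh ones, different for $i=1$ and $i=2$. If
answers $\mu_i$ of $P_i$ carry $t_i\in\sem{Q_i}_I$, each $\mu_i$ then
consists of $\code(t_i)$ and bindings of fresh variables private to $P_i$. So
Lemma~\ref{lem-code} gives
\begin{equation}\label{eq-key}
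\mu_1\sim\mu_2\iff t_1\text{ and }t_2\text{ agree},
\qquad\text{and then }\mu_1\cup\mu_2\text{ carries }t_1\cup t_2.
\end{equation}

\paragraph{Selection:}
For $\sigma_\theta(Q_1)$, take $P_1\FILTER F$, where $F$ is given by
\[
\begin{array}{c|cccc}
\theta & A=a & A\neq a & \mathtt{IsNull}(A) & \mathtt{IsNotNull}(A)\\ \hline
F & ?A=a & \bound(?A)\wedge\neg(?A=a) & \neg\bound(?A) & \bound(?A)
\end{array}
\]
A mapping that carries $t$ leaves $?A$ unbound if $t.A=\nil$ and binds it to
$t.A$ otherwise. So it satisfies $F$ exactly when $t$ satisfies $\theta$.

\paragraph{Projection:}
For $\pi_U(Q_1)$, take $P_1$ itself. A mapping that carries $t$ also carries
$t|_U$.

\paragraph{Rename:}
For $\delta_{A\to B}(Q_1)$, exchange $?A$ with $?B$ and $?A'$ with $?B'$
throughout $P_1$. This permutation sends $W(\att(Q_1))$ onto $W(\att(Q))$,
and the code of each tuple to the code of the renamed tuple.

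\paragraph{Join:}
For $Q_1\bowtie Q_2$, take $P_1\AND P_2$ and apply the filter $\bound(?A)$
for each common attribute $A$. By~\eqref{eq-key}, the answers of
$P_1\AND P_2$ carry exactly the unions of agreeing tuples
$t_1\in\sem{Q_1}_I$ and $t_2\in\sem{Q_2}_I$. The filters remove those with a
null in a common attribute.

\paragraph{Union:}
For $Q_1\cup Q_2$, take $P_1\UNION P_2$, whose answers are those of $P_1$
together with those of $P_2$.

\paragraph{Difference:}
For $Q_1\setminus Q_2$, take
\begin{equation}\label{eq-diff}
\big(P_1\OPT(P_2\AND N(?Z))\big)\FILTER\neg\bound(?Z).
\end{equation}
The answers of $P_2\AND N(?Z)$ are those of $P_2$ extended by
$?Z\mapsto\bot$. As $?Z$ is fresh, \eqref{eq-diff} returns the answers of
$P_1$ that are compatible with no answer of $P_2$. Tuples over the same
attributes agree exactly when they are equal. So by~\eqref{eq-key}, an answer
of $P_1$ carrying $t\in\sem{Q_1}_I$ is returned if and only if
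$t\notin\sem{Q_2}_I$.

\medskip
None of these patterns depends on $I$. This completes the induction and the
proof of Theorem~\ref{thm-qp}.\qed

\begin{example}
For query~\eqref{eq-ex}, the patterns $P_1$ and $P_2$ have one answer each.
The first binds $\mathtt{?CITY}'$ to $\bot$ and the second binds it to Lima.
They are incompatible, so~\eqref{eq-diff} keeps the first. The final SELECT
reduces it to $\{\mathtt{?NAME}\mapsto\text{Ada}\}$, as required.
\end{example}

\subsection{Size of the translation}

The translation in~\cite{SAM12} makes $2^\ell$ copies of both operands at
each difference over $\ell$ attributes. The one above never copies an
operand, which leads to the following bound. We count each variable and RDF
term as one symbol; the count is in Appendix~\ref{app-size}.

\begin{proposition}\label{prop-size}
Let the syntax tree of $Q$ have $n$ nodes, and let $w$ be the sum of the
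numbers of attributes of its leaves. The query $Q^\star$ constructed for
Theorem~\ref{thm-qp} has size $O(n+w)$, which is $O(n)$ for a fixed schema.
\end{proposition}

\section{Concluding remarks}

We have reproved the query preservation of $\DM$, under conventions
(C1)--(C3), by keeping two forms of each value side by side. The shadow is
the form needed for comparison, and the ordinary variable is the form needed
for output. Both are read directly from the graph, so the proof never has to
convert one into the other.

\paragraph{Related Work:}
The theorem and the plan of a structural induction are due to Sequeda, Arenas
and Miranker~\cite{SAM12}. So are the starting triple patterns for relations,
the use of OPT to fetch cells, and the filter conditions for selection and
join.

The closest idea to our encoding is that of Angles and
Gutierrez~\cite[Lemma~2 of the extended version]{AG16}. They relate set
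difference to negation by compatibility by filling unbound variables with a
fresh constant. Their outline requires two further operations to be expressed
in SPARQL, one that inserts the constant and one that removes it. In our
proof the first is the last OPT of~\eqref{eq-read}, and the second is not
needed. A constant standing for ``unbound'' already appears in Polleres's
translation of SPARQL into rules~\cite{Pol07}.

Kaminski, Kostylev and Cuenca Grau~\cite{KKC16} and Kontchakov and
Kostylev~\cite{KK16} express the set difference of arbitrary patterns over
arbitrary graphs. That problem is more general than ours, and there one can
neither read a cell again nor count on a particular triple being present.
Nested SELECT is also eliminated in general in~\cite{KKC16}, so we do not
claim its absence as a new expressibility result. Angles, Gutierrez and
Hern\'andez~\cite{AGH26} compare SPARQL with a multiset relational algebra,
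taking difference by equality as a primitive of SPARQL.

Recording nullness in a companion variable is familiar from the indicator
variables of embedded SQL, and, as we recall it, the polynomial simulation
in~\cite{KK16} also uses indicators of boundness. Negation through OPT and
$\neg\bound$ is described in the SPARQL recommendation~\cite{PS08}, and
supplying a default value through a further OPT is folklore. What we add is
the induction hypothesis of Section~\ref{sec-code} and the observation that
the double read~\eqref{eq-read} establishes it at the leaves.

\paragraph{Future Work:}
Our argument, like the original, concerns set semantics. It would be useful
to determine which of the SQL bag operators the same encoding can handle.

\appendix

\section{Semantics of SPARQL}\label{app-sem}

The following clauses are those of~\cite{PAG09,SAM12}. A triple pattern
$\tau$ is a triple of IRIs, literals and variables. Its answers on $G$ are
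the mappings $\mu$, defined exactly on the variables of $\tau$, for which
$\mu(\tau)\in G$. For compound expressions,
\begin{align*}
\sem{P_1\AND P_2}_G &= \{\mu_1\cup\mu_2\mid \mu_1\in\sem{P_1}_G,\
  \mu_2\in\sem{P_2}_G,\ \mu_1\sim\mu_2\},\\
\sem{P_1\OPT P_2}_G &= \sem{P_1\AND P_2}_G\cup
  \{\mu_1\in\sem{P_1}_G\mid \mu_1\not\sim\mu_2
  \text{ for all }\mu_2\in\sem{P_2}_G\},\\
\sem{P_1\UNION P_2}_G &= \sem{P_1}_G\cup\sem{P_2}_G,\\
\sem{P\FILTER F}_G &= \{\mu\in\sem{P}_G\mid \mu\text{ satisfies }F\},\\
\sem{\SELECT W\;P}_G &= \{\mu|_W\mid\mu\in\sem{P}_G\}.
\end{align*}
A mapping satisfies $\bound(?X)$ if it is defined at $?X$, and $?X=c$ if it
is defined there with value $c$. The connectives are classical. The set $W$
may be empty.

\section{Proofs of the Side Claims}

Neither argument below is needed for Theorem~\ref{thm-qp}.

\subsection{Necessity of (C1) and (C2)}\label{app-conv}

If the schema is empty, so is the graph. In the semantics of~\cite{SAM12},
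neither a triple pattern nor the empty pattern $\{\ \}$ has an answer on the
empty graph, and no operator produces answers from operands that have none.
Thus no SPARQL query is equivalent to $\nil_A$, which has one answer. (If
$\{\ \}$ is instead defined always to return the empty mapping, this case of
query preservation becomes trivial. There is only one instance and every
returned tuple is all null, so either $\{\ \}$ or a triple pattern is
equivalent to $Q$.)

The rules of~\cite{SAM12} form row IRIs by concatenating strings, and (C2)
can fail if separators inside values are not escaped. Let $R(A,B,C)$ have
primary key $R[A,B]$, and take the rows
\[
(\texttt{"1,B=2"},\ \texttt{"3"},\ \texttt{"x"})
\qquad\text{and}\qquad
(\texttt{"1"},\ \texttt{"2,B=3"},\ \texttt{"y"}).
\]
Without escaping, both receive the IRI ending in \texttt{R\#A=1,B=2,B=3}.
Exchanging \texttt{"x"} and \texttt{"y"} gives a different instance that
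satisfies the key and has the same graph. So no SPARQL query is equivalent
to $R$.

\subsection{Proof of Proposition~\ref{prop-size}}\label{app-size}

A leaf with $k\geq1$ attributes contributes at most $3k+1$ triple patterns.
Apart from the filters at joins, each inner node contributes a bounded number
of symbols. Let $j(Q)$ be the total number of filters at joins. We claim that
$j(Q)+|\att(Q)|\leq w$. At a leaf this is an equality. A join with $m$ common
attributes adds $m$ filters and has $|\att(Q_1)|+|\att(Q_2)|-m$ attributes.
Any other operator adds no such filter and has at most $|\att(Q_1)|$
attributes. The claim follows by induction. Hence the filters at joins and
the final SELECT together contribute $O(w)$ symbols.\qed

\end{document}
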